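# A Midpoint Proof of the Augmented Regret Bound for Online Subset Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In online subset selection, a learner picks $k$ out of $N$ elements on each of $T$ rounds and is then paid according to a set function chosen by an adversary. Sahoo, Chaudhary, Mukhopadhyay and Sinha showed that their SCore policy has $\alpha$-augmented regret at most $4M\sqrt{kT\ln(N/k)}$ when the rewards are $\alpha$-admissible and take values in $[0,M]$. We give a short proof of this theorem from the definitions, for the same policy and learning rate, with the constant $4$ replaced by $1$. The proof compares each iterate with the midpoint between it and the next iterate, and sums the resulting inequalities. It uses no static regret bound, local norm, duality or first-order optimality condition. We also show that the bound has the right order for SCore when $N=2k$.

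## 1 Introduction

*Online subset selection* extends prediction with expert advice in two ways: the learner chooses several elements at once, and their joint reward need not be additive. Sahoo et al. (2022) studied the problem for rewards with a non-empty *$\alpha$-Core*, a class that includes the normalized monotone submodular functions. Their SCore policy feeds a vector from the $\alpha$-Core of each reward to entropic Follow-the-Regularized-Leader (FTRL). Their main theorem says that SCore earns a $k/(N\alpha)$ fraction of the reward of the whole ground set, up to an $O(\sqrt T)$ loss.

Their proof is a reduction to the static regret bound of Mukhopadhyay et al. (2022), which in turn rests on the general local-norm analysis of FTRL (Hazan, 2019, Theorem 5.2). The same conclusion can be drawn from other general FTRL theorems. Table 1 lists what these routes require, and Section 5 describes the ideas we borrow from them.

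### Our Contributions

The benchmark in augmented regret corresponds to the uniform vector $\frac kN\mathbf 1$, which is also the point where SCore starts. We therefore follow a single number: the lead of the current iterate over the uniform vector in the policy's own objective. The lead starts at zero and is never negative, so it suffices to bound its change in one round.

1. In Section 4, we bound this change by evaluating the objective at one midpoint. This proves the main theorem of Sahoo et al. (2022) at full strength (Theorem 3). The best action in hindsight, the range of the regularizer and the size of the policy's steps are never estimated.
2. The proof needs only three facts about the $\alpha$-Core, each verified in a line or two in Section 3.
3. In Section 4.1, which the main proof does not use, we show that SCore does incur a loss of order $\sqrt T$, whereas uniform sampling incurs none.

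**Table 1:** Routes to the augmented regret bound. Each also needs the facts in Proposition 2.

| Route | Analysis of the iterates |
|---|---|
| Sahoo et al. (2022) | Be-the-leader induction, Bregman divergences, local Hessian norms and their duals, range of the entropy |
| Via Shalev-Shwartz (2012, Theorem 2.11) | Be-the-leader induction, quadratic growth at an optimum, a bound on the distance between successive iterates |
| Via McMahan (2017) | Strong FTRL Lemma, subgradients, convex conjugates |
| This paper | One midpoint inequality and a telescoping sum |

## 2 Preliminaries

On round $t=1,\dots,T$, the learner draws a set $S_t\subseteq[N]$ of size $k$. It then observes the reward function $f_t:2^{[N]}\to[0,M]$, which was fixed before the draw, and earns $f_t(S_t)$. We write $\mathbb E_t$ for the expectation over this draw alone, conditional on $f_t$ and the past. We use $\|\cdot\|$ for the Euclidean norm, and set $g(S)=\sum_{i\in S}g_i$ and $0\ln0=0$. Let

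$$
\Delta_k^N=\Big\{p\in[0,1]^N:\ \sum_{i}p_i=k\Big\},\qquad u=\frac kN\mathbf 1\in\Delta_k^N .
$$

Given $p\in\Delta_k^N$, the sampling scheme of Madow (1949) draws a $k$-set $S$ with $\mathbb P(i\in S)=p_i$ for every $i$. We use no other property of the scheme. Appendix A recalls it and checks this property.

## 3 Admissible Rewards

**Definition 1 (Sahoo et al., 2022).** For $\alpha\ge1$ and a non-negative set function $f$, let

$$
\mathrm{Core}_\alpha(f)=\big\{g\in\mathbb R^N:\ g([N])=f([N])\ \text{ and }\ g(S)\le\alpha f(S)\ \text{ for all } S\subseteq[N]\big\}.
$$

The function $f$ is *$\alpha$-admissible* if this set is non-empty.

Sahoo et al. (2022) also use the following three facts. Our proof of the third is shorter than theirs.

**Proposition 2.** *Let $0\le f\le M$, and let $S$ be a random set with inclusion probabilities $p$. Every $g\in\mathrm{Core}_\alpha(f)$ satisfies*

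$$
\langle g,u\rangle=\frac kN f([N]),\qquad \langle g,p\rangle\le\alpha\,\mathbb E[f(S)],\qquad \|g\|^2\le2\alpha^2M^2 .
$$

**Proof.** The first claim restates $g([N])=f([N])$. The second is the expectation of $g(S)\le\alpha f(S)$. For the third, let $a$ and $-b$ be the sums of the positive and the negative entries of $g$. Then $a\le\alpha M$ and $a-b=f([N])\ge0$, so $\|g\|^2\le a^2+b^2\le2\alpha^2M^2$. $\blacksquare$

## 4 SCore – a Direct Analysis

Algorithm 1 restates the policy of Sahoo et al. (2022). We assume $k<N$ and $M>0$, since otherwise the left side of (1) below is at most zero for every policy.

> **Algorithm 1: The SCore policy**
>
> Set $\eta=\frac1{2\alpha M}\sqrt{\frac{k\ln(N/k)}{T}}$. This is the original rate $\sqrt{\frac{k\ln(N/k)}{2G^2T}}$ with $G=\alpha M\sqrt2$. On each round $t$:
>
> 1. Let $p_t$ maximize $\ F_t(p)=\sum_{s<t}\langle g_s,p\rangle-\frac1\eta\sum_i p_i\ln p_i\ $ over $\Delta_k^N$.
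> 2. Draw $S_t$ with inclusion probabilities $p_t$ by Madow's scheme.
> 3. Observe $f_t$ and pick any $g_t\in\mathrm{Core}_\alpha(f_t)$.

**Theorem 3 (Augmented regret of SCore).** *For any $\alpha$-admissible rewards $f_1,\dots,f_T$ with values in $[0,M]$, Algorithm 1 satisfies*

$$
\frac{k}{N\alpha}\sum_{t=1}^Tf_t([N])-\sum_{t=1}^T\mathbb E[f_t(S_t)]\ \le\ 2\eta\alpha M^2T\ =\ M\sqrt{kT\ln\frac Nk}. \tag{1}
$$

The left side of (1) is the *$\alpha$-augmented regret*.

**Proof.** Define $F_{T+1}$ and $p_{T+1}$ as in step 1, and consider the lead

$$
D_t=F_t(p_t)-F_t(u)\ge0 .
$$

By Jensen's inequality, $u$ maximizes $F_1$, so $D_1=0$.

The function $x\ln x-x^2/2$ is convex on $[0,1]$, as its second derivative is $1/x-1$. Hence $F_t+\frac1{2\eta}\|\cdot\|^2$ is concave on $\Delta_k^N$. Put $d=p_{t+1}-p_t$ and $m=(p_t+p_{t+1})/2\in\Delta_k^N$. Then

$$
F_t(p_t)+F_t(p_{t+1})+\frac{\|d\|^2}{4\eta}\ \overset{(a)}{\le}\ 2F_t(m)\ \overset{(b)}{\le}\ 2F_t(p_t), \tag{2}
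$$

where (a) is concavity at the midpoint together with $\|p_t\|^2+\|p_{t+1}\|^2-2\|m\|^2=\|d\|^2/2$, and (b) holds because $p_t$ maximizes $F_t$. Since $F_{t+1}=F_t+\langle g_t,\cdot\rangle$, we get

$$
\begin{aligned}
D_{t+1}-D_t&=\langle g_t,p_t-u\rangle+\langle g_t,d\rangle+F_t(p_{t+1})-F_t(p_t)\\
&\overset{(c)}{\le}\langle g_t,p_t-u\rangle+\eta\|g_t\|^2\\
&\overset{(d)}{\le}\alpha\,\mathbb E_t[f_t(S_t)]-\frac kNf_t([N])+2\eta\alpha^2M^2,
\end{aligned}\tag{3}
$$

where (c) uses (2) and $\langle g_t,d\rangle\le\eta\|g_t\|^2+\|d\|^2/(4\eta)$, and (d) is Proposition 2. Summed over $t=1,\dots,T$, the left side of (3) equals $D_{T+1}\ge0$. Taking expectations and dividing by $\alpha$ gives (1). $\blacksquare$

**Note:** The inequality in (1) holds for every $\eta>0$ and every choice of core vectors, and the rewards need not be monotone. Since (3) holds along every history, the proof also covers an adversary who reacts to earlier draws, with $\mathbb E[f_t([N])]$ in place of $f_t([N])$.

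**Discussion:** The static regret bound, which is the input to the original proof, is a by-product of ours. For any $q\in\Delta_k^N$, we have $\sum_iq_i\ln q_i\le0$, and so

$$
D_{T+1}\ \ge\ F_{T+1}(q)-F_{T+1}(u)\ \ge\ \sum_{t=1}^T\langle g_t,q-u\rangle-\frac k\eta\ln\frac Nk .
$$

Step (c) is valid for arbitrary vectors $g_t$. If $\|g_t\|\le G$ and $\eta=\sqrt{k\ln(N/k)/(2G^2T)}$, summing it gives

$$
\sum_{t=1}^T\langle g_t,q-p_t\rangle\ \le\ \frac k\eta\ln\frac Nk+\eta G^2T\ =\ \frac32\,G\sqrt{2kT\ln\frac Nk}.
$$

This recovers the bound of Mukhopadhyay et al. (2022) that Sahoo et al. (2022) quote with the constant $2$.

### 4.1 Comparison between SCore and Uniform Sampling

Taking $p=u$ in Proposition 2 shows that a uniformly random $k$-set satisfies $\mathbb E[f(S)]\ge\frac k{N\alpha}f([N])$. The policy that ignores all feedback thus has augmented regret at most zero. In particular, no lower bound that grows with $T$ can hold for all policies, which answers a question of Sahoo et al. (2022) in the negative.

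This observation cannot replace the proof of Theorem 3, because SCore moves away from $u$ and can lose reward by doing so.

**Proposition 4 (Lower bound for SCore).** *Fix $k\ge1$, and let $N=2k$ and $\alpha=M=1$. There are linear rewards on which the augmented regret of SCore is at least $\frac1{16}\sqrt{kT\ln(N/k)}-O(1)$ as $T\to\infty$ through multiples of $N$.*

The proof is in Appendix B.

## 5 Related Works

### 5.1 Online Subset Selection

The $\alpha$-Core framework, the SCore policy, augmented regret and Theorem 3 with the constant $4$ are due to Sahoo et al. (2022). Their proof also uses the vector $u$, but only after bounding the regret against every point of $\Delta_k^N$. Mukhopadhyay et al. (2022) had earlier combined entropic FTRL with Madow's scheme for linear rewards. Si Salem et al. (2024) reduce the online maximization of certain submodular functions to online convex optimization, again taking a general regret bound as an input.

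### 5.2 Analyses of FTRL

Telescoping the optimal value of the regularized objective is a standard technique; see McMahan (2017) and Orabona (2019, Chapter 7). Inequality (2) is a weak form of the quadratic growth of a strongly convex function around its minimizer. Testing a regularized optimum against its convex combinations with a neighbouring optimum appears in the stability analysis of Bousquet and Elisseeff (2002). Using only the midpoint costs a factor of two, but it avoids differentiating the objective at an iterate, so boundary points need no separate care.

We claim no new bound for FTRL. Applied with the comparator $u$, Theorem 2.11 of Shalev-Shwartz (2012) and Proposition 2 give the constant in (1), and the bound of McMahan (2017) gives half of it. Our contribution is a direct argument that does without these theorems and their supporting lemmas.

### 5.3 Regret to the Average

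Even-Dar et al. (2008) studied regret to the average of the experts, which is augmented regret for $k=\alpha=1$ and linear rewards. They showed that $O(\sqrt T)$ regret to the best expert forces $\Omega(\sqrt T)$ regret to the average. Proposition 4 is an explicit instance of the same effect. The sampling inequality in Section 4.1 is a variant of a well-known property of fractionally subadditive functions (Feige, 2009).

## 6 Concluding Remarks and Open Problems

The guarantee for SCore follows from one midpoint inequality and the fact that the policy starts at its benchmark. We leave two questions. First, what is the worst-case order of the augmented regret of SCore when $k$ is much smaller than $N$? Second, since uniform sampling already meets the augmented benchmark, is there a stronger benchmark that can be met efficiently whenever $\alpha$-Core vectors can be computed?

## Appendix A: Madow's Sampling Scheme

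Partition $[0,k)$ into consecutive half-open intervals $I_1,\dots,I_N$ of lengths $p_1,\dots,p_N$. Draw $U$ uniformly from $[0,1)$, and select $i$ if $I_i$ contains one of the points $U,U+1,\dots,U+k-1$. Since $p_i\le1$, no interval contains two of these points. Hence exactly $k$ elements are selected, and

$$
\mathbb P(i\in S)=\sum_{j=0}^{k-1}\mathrm{length}\big(I_i\cap[j,j+1)\big)=p_i .\qquad\blacksquare
$$

## Appendix B: Proof of Proposition 4

Let $i_t$ run cyclically through $1,\dots,N$, and let $f_t(S)=\mathbf 1\{i_t\in S\}$. The only vector in $\mathrm{Core}_1(f_t)$ is the standard basis vector $e_{i_t}$. Here $\eta=\frac12\sqrt{k\ln 2/T}$, and we take $T$ large enough that $e^\eta\le2$.

Consider a round $t$ that is preceded by $j\in\{0,\dots,N-1\}$ rounds of the current cycle. Exactly $j$ coordinates of $\theta=\sum_{s<t}g_s$ exceed the remaining ones by $1$, and $i_t$ is not among these $j$. The vector with entries $ke^{\eta\theta_i}/\sum_le^{\eta\theta_l}$ lies in $\Delta_k^N$, because each entry is at most $ke^\eta/N\le1$. At this vector, the gradient of the concave function $F_t$ is a multiple of $\mathbf 1$, so the vector is $p_t$. The round therefore contributes

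$$
\frac kN-\frac{k}{N+j(e^\eta-1)}=\frac{kj\eta}{N^2}+O(\eta^2)
$$

to the augmented regret, where the implied constant may depend on $k$. The average of $j$ over a cycle is $(N-1)/2$, and $\eta^2T=O(1)$. Hence the total is

$$
\frac{k(N-1)}{2N^2}\,\eta T+O(1)=\frac{2k-1}{16k}\sqrt{kT\ln2}+O(1).
$$

The claim follows from $2k-1\ge k$. $\blacksquare$
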